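# From Forward Contracting Under Uncertainty to Supply Function Equilibria in Linear-Quadratic Markets

Claude

*Autonomous unpublished manuscript*

We study a stochastic multi-leader multi-follower game in which risk-neutral firms trade observable forward contracts for $T$ rounds and then compete in quantities. There are finitely many scenarios. In each, prices are affine, costs are strictly convex quadratics, and constraints are equations. All coefficients may be random, including those that describe network congestion, and public information may arrive in any manner. We prove that a pure subgame-perfect equilibrium always exists and that its outcome is unique. No conjecture on forward prices is imposed.

We then show that the influence of a round decays geometrically with its distance from delivery. The rate depends on bounds on the data, but not on the scenario tree. If the scenario becomes known many rounds before delivery, the outcome approaches that scenario's linear supply function equilibrium. If each firm's own price-response matrix is uniformly positive definite, it suffices that the uncertainty left in the final rounds be small.

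The outcome can be computed to accuracy $\epsilon$ with effort proportional to the number of scenarios times $\log(1/\epsilon)$, whatever the value of $T$. With capacity and transmission inequalities, the results apply to local equilibria around which the binding constraints do not change.

*Subject classifications:* Nash equilibrium; forward markets; supply functions; stochastic programming; complementarity.

## 1. Introduction

Two models have dominated the analysis of restructured electricity markets. In the first, generators choose quantities after taking forward positions (Allaz 1992, Kamat and Oren 2004, Yao et al. 2008). In the second, they submit supply functions (Klemperer and Meyer 1989, Green and Newbery 1992, Wilson 2008). The two are usually treated as competing descriptions of conduct (Willems et al. 2009).

Under uncertainty, the first model is hard to analyze even with a single forward round. Shanbhag et al. (2011) ask whether its equilibria exist and whether they can be computed with effort that scales well in the number of scenarios. They obtain local equilibria of a modified game, in which a conjectured forward price function constrains the firms. We take up both questions for the unmodified game with any number of rounds. We also ask what the model predicts when contracts are traded repeatedly while news about demand, costs, and congestion arrives.

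Allaz and Vila (1993) answer the last question for a deterministic duopoly with constant marginal costs, where price tends to marginal cost. Breitmoser (2012) shows that increasing marginal costs put the limit strictly between the Cournot and Bertrand outcomes. Miller and Podwol (2020) treat many rounds with asymmetric quadratic costs in one deterministic market. In that setting, our Proposition 11 is a scalar recursion of the kind these authors study, and we claim no novelty for it. For one forward round, Su (2007) proves existence in a deterministic market, and Zhang et al. (2010) give sufficient conditions under uncertain demand.

Linear supply function equilibria are fixed points of a map on price impacts (Baldick et al. 2004, Malamud and Rostek 2017, Bizzarri 2026). They are closely related to the consistent conjectures of Bresnahan (1981). The usual analysis of this map uses its monotonicity, as does our Lemma 10.

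That analysis does not extend directly to forward trading with random slopes. One position must serve many scenarios, certainty equivalence fails, and a firm's incentives are no longer summarized by a price impact. It is not even evident that payoffs remain concave as one moves backward through the rounds.

Our argument uses two other properties: total profit is concave, and each firm's profit is convex in its rivals' positions. In static games these properties imply monotonicity of the game (Goodman 1980; see also Even-Dar et al. 2009). We show that they survive both the arrival of news and a round of trading. We also introduce a measure of strategic interaction that news cannot increase and that every round contracts. This step is modeled on contraction arguments of Schwarz-lemma type (Earle and Hamilton 1970), although the proof is elementary.

Our results, under the linear-quadratic Assumption 1, are as follows.

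1. For every horizon and every finite scenario tree, a pure equilibrium exists and its outcome is unique (Theorem 7).
2. Deleting all but the last $k$ rounds changes the outcome by at most $C\theta^k$ in root mean square. The constants $C$ and $\theta<1$ do not depend on the horizon or the tree (Theorem 8). This yields an algorithm whose effort is linear in the number of scenarios (Proposition 14).
3. If the scenario is known $k$ rounds before delivery, the outcome is within $C\theta^k$ of the linear supply function equilibrium. With uniformly positive definite own price responses, approximate knowledge suffices, at the cost of an explicit additional error (Theorem 13). In this sense the second model is the limit of the first.

The assumption excludes constant marginal costs. It also excludes the bilateral sales model of Shanbhag et al. (2011), whose cost matrices are singular. For nodal markets with inequality constraints our statements are local (Theorem 16), and we do not claim that global equilibria exist there.

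Section 2 presents the game and proves existence and uniqueness. Section 3 establishes the limit, and §4 gives the algorithm. Section 5 treats a constrained electricity network, and §6 concludes.

## 2. Modeling Multi-Settlement Markets

There are $n$ firms and $K$ scenarios, each of positive probability. Firm $i$ has output $g_i\in\mathbb R^{N_i}$ and forward position $f_i\in\mathbb R^{N_i}$, and $N=\sum_iN_i$. The scenario index $\omega$ is usually suppressed. Spot prices are
$$p(g)=a-Pg .$$
Output must lie in an affine set $G_i=\bar g_i+S_i$, and $\Pi_i$ is the orthogonal projector onto the subspace $S_i$. For example, $S_i=\{0\}$ describes a firm whose output is fixed in that scenario. Section 5 derives $P$ from a transmission network.

Apart from forward revenue already received, a firm that holds $f_i$ earns
$$\pi_i(g;f_i)=p_i(g)^\top(g_i-f_i)-c_i^\top g_i-\tfrac12g_i^\top D_ig_i .$$
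Gradients $\nabla\pi_i$ are taken with respect to the whole vector $g$. Dropping the firm index denotes the stacked vector, block-diagonal matrix, or product set.

### 2.1. The Spot Market

For positive semidefinite matrices $R=(R_1,\dots,R_n)$, consider the system
$$g_i\in G_i,\qquad \Pi_i\big(p_i(g)-c_i-D_ig_i-R_i(g_i-f_i)\big)=0,\qquad i=1,\dots,n. \tag{1}$$
These are the optimality conditions of firms that perceive price impacts $R_i$. The spot market solves (1) for given matrices $R^0$. Cournot competition is the case $R_i^0=P_{ii}$. Other choices cover, for instance, firms that take congestion charges as given.

All of the data $\xi=(a,P,c,D,R^0,\bar g,\Pi)$ may depend on the scenario.

**Assumption 1.** For some $\beta\ge1$ and in every scenario, $P$, $D_i$, and $R_i^0$ are symmetric and
$$0\preceq P\preceq\beta I,\qquad \beta^{-1}I\preceq D_i\preceq\beta I,\qquad \beta^{-1}P_{ii}\preceq R_i^0\preceq\beta I,\qquad |a|,|c|,|\bar g|\le\beta .$$

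This assumption holds throughout. We set
$$\theta=\Big(1-\frac1{3\beta^2}\Big)^{1/2}.$$
The letter $C$ denotes constants that depend only on $\beta$ and $n$.

With $M=P+D+R$, system (1) has the unique solution
$$\gamma(R,f)=\bar g+(\Pi M\Pi+I-\Pi)^{-1}\Pi\,(a-c+Rf-M\bar g). \tag{2}$$
The eigenvalues of the inverted matrix are at least $1/\beta$.

### 2.2. The Forward-Market Game

Stages are numbered by the time remaining. Stages $T,\dots,1$ are forward rounds, and stage $0$ is the spot market. Public information at stage $t$ is a partition $\mathcal F_t$ of the scenarios into *cells*. Each $\mathcal F_{t-1}$ refines $\mathcal F_t$, and $\mathcal F_0$ reveals the scenario. We write $\mathbb E_t$ for expectation given $\mathcal F_t$, and
$$|u|_t=(\mathbb E_t|u|^2)^{1/2},\qquad |u|_{L^2}=(\mathbb E|u|^2)^{1/2}.$$

**Definition 2 (Forward-Market Game).** Initial positions are zero. At each stage $t\ge1$, the firms observe the history and simultaneously replace their positions $f_i$ by new positions $f_i'$. The difference $f_i'-f_i$ is sold at the expected spot price, given the history including this round and the continuation strategies. If the final positions are $f$, output is $\gamma(R^0,f)$. An *equilibrium* is a pure subgame-perfect equilibrium in which this pricing rule holds after every history. Its *outcome* is the random output vector.

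Current and future trades are fairly priced. Hence a firm that enters stage $t$ with position $f_i$ maximizes $\mathbb E_t\pi_i(g;f_i)$, where $g$ is the outcome of the continuation.

### 2.3. Strategic Interaction Within a Round

Fix a cell of $\mathcal F_t$. For random vectors $u,w$ on this cell with values in $S$, the Hessian of $\mathbb E_t\pi_i$ is the symmetric bilinear form
$$B_i(u,w)=-\mathbb E_t\big[u_i^\top(Pw)_i+w_i^\top(Pu)_i+u_i^\top D_iw_i\big].$$
Write $B_i[u]=B_i(u,u)$. Summing over the firms gives
$$-\sum_iB_i(u,w)=\mathbb E_t\big[u^\top(2P+D)w\big]=:\langle u,w\rangle . \tag{3}$$
This is an inner product. Its norm satisfies
$$\beta^{-1}|u|_t^2\le\|u\|^2\le3\beta|u|_t^2,\qquad |B_i[u]|\le3\beta^2\|u\|^2. \tag{4}$$

In the next definition, $V_i$ represents the changes of outcome that firm $i$ can cause through its position. We write $V_{-i}=\sum_{j\ne i}V_j$.

**Definition 3 (Coupling).** Subspaces $V_1,\dots,V_n$ are *$s$-coupled* if, for all $i$, all $u\in V_i$, and all $w\in V_{-i}$,
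$$B_i[w]\ge0\qquad\text{and}\qquad B_i(u,w)^2\le s^2\,(-B_i[u])\,B_i[w].$$

The first condition and (3) already imply
$$-B_i[u]=\|u\|^2+\sum_{j\ne i}B_j[u]\ \ge\ \|u\|^2\qquad(u\in V_i). \tag{5}$$
When $s=0$, a firm's marginal incentive is independent of its rivals' positions.

**Lemma 4.**

*(a) In each scenario, the ranges of the linear maps $\partial\gamma(R^0,f)/\partial f_i$ are $2\beta^2$-coupled.*

*(b) If a cell is partitioned into subcells, and the restrictions of $V_1,\dots,V_n$ to every subcell are $s$-coupled, then $V_1,\dots,V_n$ are $s$-coupled.*

*Proof.* (a) A change $w$ caused by the rivals of firm $i$ satisfies $\Pi_i((Pw)_i+(D_i+R_i^0)w_i)=0$. Therefore
$$B_i[w]=w_i^\top(D_i+2R_i^0)w_i\ge|w_i|^2/\beta .$$
For any $u\in S$, the same equation gives
$$|B_i(u,w)|=|w_i^\top(R_i^0u_i-(Pu)_i)|\le2\beta|u||w_i| .$$
If $u$ is caused by firm $i$, then (4) and (5) give $|u|^2\le-\beta B_i[u]$. The claim follows.

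(b) The forms on the cell are averages of the forms on the subcells. The first condition passes to averages directly. The second does so by the Cauchy–Schwarz inequality. □

For an $s$-coupled family, define
$$L=\sum_iV_i,\qquad V_i^\perp=\{y\in L:\ B_i(v,y)=0\text{ for all }v\in V_i\}.$$

**Lemma 5.** *Let $V_1,\dots,V_n$ be $s$-coupled.*

*(a) $L=V_i\oplus V_i^\perp$, and $B_i$ is positive semidefinite on $V_i^\perp$.*

*(b) Given linear functionals $\ell_i$ on $V_i$, exactly one $\delta\in L$ satisfies*
$$B_i(v,\delta)+\ell_i(v)=0\qquad\text{for all }i\text{ and all }v\in V_i .$$
*Moreover, $\|\delta\|^2\le\sum_i\|\ell_i\|^2$, where $\|\ell_i\|$ is the dual norm on $V_i$.*

*Proof.* (a) By (5), $B_i$ is negative definite on $V_i$, which gives the decomposition. Write $y\in V_i^\perp$ as $v+w$ with $v\in V_i$ and $w\in V_{-i}$. Then $0\le B_i[w]=B_i[y]+B_i[v]$, so $B_i[y]\ge0$.

(b) Let $\delta=\sum_i\delta^i$ with $\delta^i\in V_i$. Sum the inequalities $B_i[\delta-\delta^i]\ge0$ and use (3) and (5):
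$$\|\delta\|^2+\sum_i\|\delta^i\|^2\le-2\sum_iB_i(\delta^i,\delta).$$
Thus the square linear system for $(\delta^1,\dots,\delta^n)$ has a trivial kernel, and so it has a unique solution. At that solution the right side equals $2\sum_i\ell_i(\delta^i)$, which is at most $\sum_i\|\ell_i\|^2+\sum_i\|\delta^i\|^2$. □

The next lemma is the central step. Its hypothesis describes changes of outcome along which all rivals of firm $i$ continue to optimize.

**Lemma 6 (Contraction).** *Let $V_1,\dots,V_n$ be $s$-coupled. Let $W_1,\dots,W_n$ be subspaces of $L$ with $W_i\subseteq V_j^\perp$ whenever $j\ne i$. Then $W_1,\dots,W_n$ are $\theta s$-coupled. Furthermore, each $u\in W_i$ can be written as $v+y$, with $v\in V_i$ and*
$$\|y\|^2\le3\beta^2s^2(1+s^2)\|u\|^2. \tag{6}$$

*Proof.* Write $u\in W_i$ as $v+y$ with $v\in V_i$ and $y\in V_i^\perp$. Set
$$\mu=-B_i[u]=\|u\|^2+\sum_{j\ne i}B_j[u],\qquad \nu=-B_i[v]=\|v\|^2+\sum_{j\ne i}B_j[v].$$
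Every term in these sums is nonnegative, by Lemma 5(a) and Definition 3. Orthogonality gives
$$\nu=-B_i(u,v)=\mu+B_i[y].$$

For $j\ne i$, decompose $v=v^j+y^j$ with $v^j\in V_j$ and $y^j\in V_j^\perp$. We have $B_j[v^j]=B_j(v^j,v)$ and $v\in V_{-j}$. The coupling inequality therefore yields
$$-B_j[v^j]\le s^2B_j[v],\qquad B_j[y^j]=B_j[v]-B_j[v^j]\le(1+s^2)B_j[v]. \tag{7}$$
Both $u$ and $y^j$ lie in $V_j^\perp$, where $B_j$ is positive semidefinite. Hence
$$B_j(u,v)=B_j(u,y^j)\le\big((1+s^2)B_j[u]\,B_j[v]\big)^{1/2}.$$
By (3) and the Cauchy–Schwarz inequality,
$$\nu=\langle u,v\rangle+\sum_{j\ne i}B_j(u,v)\le\Big(\|u\|^2+(1+s^2)\sum_{j\ne i}B_j[u]\Big)^{1/2}\nu^{1/2}.$$
It follows that $\nu\le\mu+s^2(\mu-\|u\|^2)$. Since $\mu\le3\beta^2\|u\|^2$, we obtain
$$B_i[y]=\nu-\mu\le\theta^2s^2\mu .$$

Any $w\in W_{-i}$ lies in $V_i^\perp$. Thus $B_i[w]\ge0$, and
$$B_i(u,w)^2=B_i(y,w)^2\le B_i[y]\,B_i[w]\le\theta^2s^2\mu\,B_i[w].$$
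This proves the coupling assertion.

For (6), note that $y=(u-y^j)-v^j$ with $u-y^j\in V_j^\perp$. By (7), $B_j[y]\ge B_j[v^j]\ge-s^2B_j[v]$ for $j\neq i$. Consequently,
$$\|y\|^2=-B_i[y]-\sum_{j\ne i}B_j[y]\le s^2\nu\le s^2(1+s^2)\mu ,$$
and (4) completes the proof. □

### 2.4. Existence and Uniqueness

**Theorem 7 (Existence and Uniqueness).** *Under Assumption 1, the forward-market game has an equilibrium for every $T$ and every sequence of partitions. In a subgame entered at stage $t$ with positions $f$, all equilibria have the same outcome $\Gamma_t(f)$, which is affine in $f$. Equilibrium positions can be chosen affine in $f$ on each cell.*

*Proof.* We use induction on $t$, starting from $\Gamma_0(f)=\gamma(R^0,f)$. Let $\Gamma_{t,i}$ denote the linear part of $\Gamma_t$ in $f_i$. On a cell of $\mathcal F_t$, define
$$W_i^t=\operatorname{range}\Gamma_{t,i},\qquad V_i^t=\operatorname{range}\Gamma_{t-1,i}.$$
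We include in the induction the claim that the $W_i^t$ are $s_t$-coupled, where
$$s_t=2\beta^2\theta^t .$$
Lemma 4(a) gives this for $t=0$.

Suppose the assertions hold for $t-1$, and fix a cell of $\mathcal F_t$. By Lemma 4(b), the $V_i^t$ are $s_{t-1}$-coupled. New positions $f'$ lead to the outcome
$$g=\Gamma_{t-1}(0)+\sum_i\delta^i,\qquad \delta^i=\Gamma_{t-1,i}f_i'\in V_i^t .$$
Firm $i$ thus chooses $\delta^i\in V_i^t$, and its payoff is strictly concave in $\delta^i$ by (5). The choices form an equilibrium of the round exactly when
$$\mathbb E_t\big[\nabla\pi_i(g;f_i)^\top v\big]=0\qquad\text{for all }i\text{ and all }v\in V_i^t. \tag{8}$$

This is the system of Lemma 5(b), with $\ell_i(v)=\mathbb E_t[\nabla\pi_i(\Gamma_{t-1}(0);f_i)^\top v]$. It has a unique solution, which is affine in $f$. Applying the pseudoinverse of $\Gamma_{t-1,i}$ to $\delta^i$ gives affine positions.

Finally, $f_i$ does not appear in the condition (8) of any firm $j\ne i$. Hence $W_i^t\subseteq(V_j^t)^\perp$ for $j\ne i$. Lemma 6 shows that the $W_i^t$ are $s_t$-coupled. □

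## 3. Forward Equilibria and Supply Function Equilibria

Let $g^t=\Gamma_t(0)$. This is the equilibrium outcome when trading opens $t$ rounds before delivery, with information $\mathcal F_t,\dots,\mathcal F_0$.

### 3.1. The Influence of Early Rounds

**Theorem 8 (Geometric Decay).** *Under Assumption 1, for every sequence of partitions and all $0\le k\le T$,*
$$|g^T-g^k|_{L^2}\le C\theta^k .$$

*Proof.* On a cell of $\mathcal F_t$, the difference $g^t-g^{t-1}$ solves the system of Lemma 5(b) with
$$\ell_i(u)=\mathbb E_t\big[\nabla\pi_i(g^{t-1};0)^\top u\big],\qquad u\in V_i^t .$$

Let $t\ge2$. On each subcell in $\mathcal F_{t-1}$, the vector $u$ belongs to $W_i^{t-1}$. By Lemma 6 and (4), it can be written there as $v+y$, with $v\in V_i^{t-1}$ and $|y|_{t-1}\le Cs_{t-2}|u|_{t-1}$.

Condition (8) at stage $t-1$ shows that $v$ contributes nothing to $\ell_i(u)$. Since $|\nabla\pi_i(g;0)|\le C(1+|g|)$, the Cauchy–Schwarz inequality gives
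$$\|\ell_i\|\le C\theta^t(1+|g^{t-1}|_t).$$
For $t=1$ this bound is immediate. Lemma 5(b), averaged over the cells, now yields
$$|g^t-g^{t-1}|_{L^2}\le C\theta^t\big(1+|g^{t-1}|_{L^2}\big). \tag{9}$$

We have $|g^0|\le C$ and $\prod_{t\ge1}(1+C\theta^t)<\infty$. Hence $|g^t|_{L^2}$ is bounded by a constant that depends only on $\beta$ and $n$. Summing (9) over $k<t\le T$ proves the theorem. □

### 3.2. Supply Function Equilibria (SFEs)

Fix a scenario. For positive semidefinite $R$, define the symmetric matrix $\Psi_i(R)$ by
$$w_i^\top\Psi_i(R)w_i=\min_{w_j\in S_j,\ j\ne i}\Big\{w^\top Pw+\sum_{j\ne i}w_j^\top(D_j+R_j)w_j\Big\}. \tag{10}$$
The minimizer is characterized by
$$\Pi_j\big((Pw)_j+(D_j+R_j)w_j\big)=0\qquad(j\ne i), \tag{11}$$
and it satisfies $(Pw)_i=\Psi_i(R)w_i$.

Equations (11) describe how rivals that obey (1) respond to a change $w_i$ in the output of firm $i$. That firm therefore faces a residual inverse demand
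$$p_i=\alpha_i-\Psi_i(R)g_i, \tag{12}$$
whose intercept $\alpha_i$ does not depend on its own position.

**Definition 9 (Linear SFE).** A *linear SFE* is a positive semidefinite solution of $R^*=\Psi(R^*)$. Its outcome is $g^*=\gamma(R^*,0)$.

To interpret this, let each firm offer the affine schedule $p_i\mapsto g_i$ defined by its equation in (1), with $R=R^*$ and $f=0$. By (12), the clearing point maximizes each firm's profit along its residual demand, for every intercept $a$. This is the equilibrium property of Klemperer and Meyer (1989). The definition does not involve $R^0$.

**Lemma 10.** *For all positive semidefinite $R$,*
$$(1+\beta^2)^{-1}P_{ii}\preceq\Psi_i(R)\preceq P_{ii}. \tag{13}$$
*The linear SFE exists and is unique. The iterates $R^t=\Psi(R^{t-1})$ satisfy $|\gamma(R^t,0)-g^*|\le C\theta^{2t}$.*

*Proof.* Taking $w_j=0$ for $j\ne i$ gives the upper bound. For the lower bound, the triangle inequality and $P\preceq\beta^2D$ give
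$$(w_i^\top P_{ii}w_i)^{1/2}\le(w^\top Pw)^{1/2}+\beta\Big(\sum_{j\ne i}w_j^\top D_jw_j\Big)^{1/2}.$$
Squaring and applying the Cauchy–Schwarz inequality proves (13).

Suppose $D+R'\preceq\mu(D+R)$ with $\mu\ge1$. Then (10) gives $\Psi(R')\preceq\mu\Psi(R)$. Also, $\Psi(R)\preceq\beta^2D$ implies $\Psi(R)\preceq\theta^2(D+\Psi(R))$. Hence
$$D+\Psi(R')\preceq\big(1+\theta^2(\mu-1)\big)\big(D+\Psi(R)\big).$$

Applying this repeatedly to $R^0$ and $R^1$, in both orders, gives $|R^{t+1}-R^t|\le C\theta^{2t}$ in operator norm. The iterates thus converge at this rate, and their limit is a fixed point by continuity. Applying the same inequality to two fixed points shows that they coincide. The bound on outputs follows from (2). □

**Proposition 11.** *If the scenario is known at stage $t$, then $\Gamma_t(f)=\gamma(R^t,f)$.*

*Proof.* The case $t=0$ holds by definition. Assume the claim for $t-1$, and let $g=\gamma(R^t,f)$. By (13) and Assumption 1, the range of $R_i^t$ lies in that of $R_i^{t-1}$. We can therefore choose $f_i'$ with
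$$R_i^{t-1}(g_i-f_i')=R_i^t(g_i-f_i). \tag{14}$$
Then $g=\gamma(R^{t-1},f')$, so the positions $f'$ lead to $g$.

A deviation by firm $i$ moves the outcome along the residual demand (12), whose slope is $\Psi_i(R^{t-1})=R_i^t$. The firm's equation in (1), with $R=R^t$, says that $g_i$ maximizes $\pi_i(\cdot\,;f_i)$ along this demand. Hence $f'$ is an equilibrium of the round. Theorem 7 identifies $g$ with $\Gamma_t(f)$. □

### 3.3. Convergence Under Gradual Learning

We next compare the stochastic market with a deterministic reference market that has data $\hat\xi$. Hats denote objects of the reference market. The distance $|\xi-\hat\xi|$ is the Euclidean norm of all entries.

The comparison needs care, because a position may affect the outcome only in rare scenarios. The equations that determine positions can then be nearly singular. We therefore estimate outcomes directly.

**Lemma 12.** *Suppose $\hat\xi$ satisfies Assumption 1 and $\hat P_{ii}\succeq\beta^{-1}I$ for all $i$. Let $e_t=|\xi-\hat\xi|_t$. Then, for all $t$ and $f$,*
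$$|\Gamma_t(f)-\hat\Gamma_t(f)|_t\le C^{t+1}e_t(1+|f|).$$

*Proof.* Define
$$\Lambda_j^tw=\hat\Pi_j\big((\hat Pw)_j+(\hat D_j+\hat R_j^t)w_j\big).$$
We prove the following two bounds together, with constants $\kappa_t\ge1$ satisfying $\kappa_0\le C$ and $\kappa_t\le C\kappa_{t-1}$:
$$|\Gamma_t(f)-\hat\Gamma_t(f)|_t\le\kappa_te_t(1+|f|), \tag{15}$$
$$|\Lambda_j^t\,\mathbb E_tw|\le\kappa_te_t|w|_t\qquad(w\in W_{-j}^t). \tag{16}$$

For $t=0$, (15) follows from (2). Bound (16) holds because $w$ satisfies the equation $\Lambda_j^0w=0$ with $\xi$ in place of $\hat\xi$.

Assume both bounds for $t-1$. Fix a cell of $\mathcal F_t$ and put $\eta=\kappa_{t-1}e_t$. Averaging over subcells, with the Cauchy–Schwarz inequality, gives
$$|\Gamma_{t-1}(f)-\hat\Gamma_{t-1}(f)|_t\le\eta(1+|f|),\qquad |\Lambda_j^{t-1}\mathbb E_tv|\le\eta|v|_t\quad(v\in V_{-j}^t). \tag{17}$$
By (13) and Assumption 1, all the matrices $\hat R_j^t$ and their inverses are bounded by $C$.

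*Proof of (16).* Take a unit vector $z\in\hat S_j$, and set
$$h=(\hat R_j^{t-1})^{-1}(\hat R_j^t+\hat D_j+\hat R_j^{t-1})z,\qquad \hat v=\hat\Gamma_{t-1,j}h,\qquad v=\Gamma_{t-1,j}h .$$
Proposition 11 and (11) give $\hat v_j=z$ and $(\hat P\hat v)_j=\hat R_j^tz$. Also $|\hat v|\le C$, and (17) gives $|v-\hat v|_t\le C\eta$.

For $w\in W_{-j}^t$ we have $B_j(v,w)=0$. In this expression, replace $v$ by $\hat v$ and then $\xi$ by $\hat\xi$. The value changes by at most $C\eta|w|_t$ and becomes $-z^\top\Lambda_j^t\mathbb E_tw$. Since $z$ was arbitrary, (16) follows.

*Proof of (15).* Let $f'$ be the positions (14) of the reference market, so that $|f'|\le C(1+|f|)$. Put
$$\hat g=\hat\Gamma_t(f)=\hat\Gamma_{t-1}(f'),\qquad \tilde g=\Gamma_{t-1}(f').$$
By (17), $|\tilde g-\hat g|_t\le C\eta(1+|f|)$. The difference $\Gamma_t(f)-\tilde g$ solves the system of Lemma 5(b) with
$$\ell_i(v)=\mathbb E_t\big[\nabla\pi_i(\tilde g;f_i)^\top v\big],\qquad v\in V_i^t .$$
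It therefore suffices to show that $\|\ell_i\|\le C\eta(1+|f|)$.

Let $b=\nabla\hat\pi_i(\hat g;f_i)$. Then
$$|b|\le C(1+|f|),\qquad |\ell_i(v)-b^\top\mathbb E_tv|\le C\eta(1+|f|)\,|v|_t .$$
Because $\hat g$ is optimal along the residual demand of firm $i$, the vector $b$ is orthogonal to
$$Z=\{w\in\hat S:\ \Lambda_j^{t-1}w=0\text{ for all }j\ne i\}.$$

It remains to show that $\mathbb E_tv$ lies within $C\eta|v|_t$ of $Z$. Since $v=\Pi v$, projecting $\mathbb E_tv$ onto $\hat S$ moves it by at most $e_t|v|_t$. By (17), the projected vector violates the equations of $Z$ by at most $C\eta|v|_t$. In the unknowns $w_j\in\hat S_j$, $j\ne i$, these equations have a positive definite matrix with eigenvalues at least $1/\beta$. A correction of size at most $C\eta|v|_t$ therefore reaches $Z$. □

We can now state the main result. Let $g^*$ be the random vector that equals, in each scenario, the outcome of that scenario's linear SFE. Measure the uncertainty left $k$ rounds before delivery by
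$$\varepsilon_k=|\xi-\mathbb E_k\xi|_{L^2}.$$

**Theorem 13 (Convergence to the SFE).** *Let Assumption 1 hold, and let $0\le k\le T$.*

*(a) If the scenario is known at stage $k$, then*
$$|g^T-g^*|_{L^2}\le C\theta^k .$$

*(b) If $P_{ii}\succeq\beta^{-1}I$ for every firm and scenario, then for every sequence of partitions,*
$$|g^T-g^*|_{L^2}\le C\theta^k+C^{k+1}\varepsilon_k .$$

*The constants depend only on $\beta$ and $n$.*

*Proof.* Theorem 8 and Lemma 10 give
$$|g^T-g^*|_{L^2}\le C\theta^k+|g^k-\gamma(R^k,0)|_{L^2},$$
where $R^k$ is computed scenario by scenario. In case (a), the last term vanishes by Proposition 11.

In case (b), fix a cell of $\mathcal F_k$. Among the data of its scenarios, let $\hat\xi$ be nearest to $\mathbb E_k\xi$. Then $e_k^2\le2\,\mathbb E_k|\xi-\mathbb E_k\xi|^2$. Lemma 12 gives
$$|g^k-\hat\Gamma_k(0)|_k\le C^{k+1}e_k .$$
Applied to a market with a single scenario, the same lemma and Proposition 11 give
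$$|\gamma(R^k,0)-\hat\Gamma_k(0)|\le C^{k+1}|\xi-\hat\xi| .$$
Combining these bounds and averaging over the cells proves (b). □

Consider a sequence of markets as in (b), with $\beta$ and $n$ fixed and $T\to\infty$. If $\varepsilon_k\to0$ for each fixed $k$, then $|g^T-g^*|_{L^2}\to0$. News may arrive in every round, and the number of scenarios may grow without bound. If variance is resolved at a steady rate, so that $\varepsilon_k^2=O(k/T)$, then taking $k$ to be a small multiple of $\log T$ gives an error $O(T^{-\alpha})$ for some $\alpha>0$.

*Remark on late information.* Some condition on $\varepsilon_k$ is necessary. Suppose that only $a$ is random and that nothing is revealed before the spot market. Then $\Gamma_0(f)$ equals the output of the market with intercept $\mathbb Ea$, plus a mean-zero vector $\zeta$ that does not depend on $f$. Expected payoffs differ from those of the mean market only by constants. Hence $g^T$ converges to the SFE outcome of the mean market plus $\zeta$. The response to the final surprise is governed by $R^0$ rather than $R^*$, however many rounds precede it.

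## 4. A Decomposition Algorithm on the Scenario Tree

The proof of Theorem 7 is constructive. Each cell needs to store only the functions
$$Q_i(f)=\mathbb E_t\pi_i(\Gamma_t(f);0),\qquad \bar p_i(f)=\mathbb E_tp_i(\Gamma_t(f)).$$
These are quadratic and affine, respectively, and their size does not depend on $K$.

**Algorithm 1** (Backward decomposition to depth $k$)

1. For each scenario, compute $Q_i$ and $\bar p_i$ from (2).
2. For $t=1,\dots,k$ and each cell of $\mathcal F_t$:
   - Average $Q_i$ and $\bar p_i$ over the subcells.
   - Find an affine solution $f'=\phi(f)$ of the linear system $\nabla_{f_i'}\big(Q_i(f')-f_i^\top\bar p_i(f')\big)=0$, $i=1,\dots,n$.
   - Replace $Q_i$ and $\bar p_i$ by $Q_i\circ\phi$ and $\bar p_i\circ\phi$.
3. Starting from $f=0$ at stage $k$, apply the maps $\phi$ along each scenario and return the spot outputs.

**Proposition 14.** *Under Assumption 1, Algorithm 1 computes $g^k$ exactly in $O(nN^3K(k+1))$ arithmetic operations. For fixed $\beta$ and $n$, and $0<\epsilon\le1/2$, it computes $g^T$ to $L^2$-accuracy $\epsilon$ in $O(N^3K\log(1/\epsilon))$ operations, uniformly in $T$.*

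*Proof.* The linear system is (8). By Theorem 7 it is solvable for every $f$, and all its solutions give the same outcome. Elimination and substitution cost $O(nN^3)$ operations per cell, and there are at most $K(k+1)$ cells. For the second assertion, take $k$ to be the smaller of $T$ and the least integer with $C\theta^k\le\epsilon$, and apply Theorem 8. □

## 5. A Constrained Electricity Market

### 5.1. Local Equilibria

Consider a DC network with nodal consumption $y$, unrestricted in sign. Nodal prices are $\alpha-\Delta y$, where $\Delta$ is diagonal and positive definite. A matrix $E$ assigns plants to nodes. The injections $Eg-y$ must sum to zero and satisfy linear line limits, and each $g_i$ must lie in a polyhedron. All data may be random.

We assume that the constraints are feasible and that $D_i$ and $R_i^0$ are positive definite. The spot market is the mixed complementarity problem formed by the optimality conditions of
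$$\min_{g,y}\ \ c^\top g+\tfrac12g^\top(D+R^0)g-f^\top R^0g-\alpha^\top y+\tfrac12y^\top\Delta y$$
under these constraints. Its solution $(g,y)$ is unique.

A *pattern* is a set of inequalities designated as binding. We require linear independence of its line constraints together with the balance equation, and also of the constraints of each firm.

Impose a pattern as equations and drop the other inequalities. Each firm then has an affine set $G_i$, and the network equations read $A(Eg-y)=r$ with $A$ of full row rank. Nodal prices lie in the range of $A^\top$. Eliminating $y$ gives $p=a-Pg$, with
$$P=E^\top A^\top(A\Delta^{-1}A^\top)^{-1}AE. \tag{18}$$

A choice $J=(J^\omega)$ of one pattern per scenario thus defines a market as in §2, which we call *market $J$*. There are finitely many choices, so Assumption 1 holds for all of them with a common $\beta$. If each firm owns one plant, then $P_{ii}>0$, because $A$ contains the balance row.

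**Definition 15 (Local Equilibrium).** Restrict each firm, at each forward stage and cell, to a nonempty open set of positions. Suppose that, for all permitted final positions, the binding constraints in scenario $\omega$ are exactly $J^\omega$. An equilibrium of this restricted game is a *local equilibrium with patterns $J$*.

As with the local notions of Hu and Ralph (2007) and Shanbhag et al. (2011), this does not exclude profitable large deviations.

**Theorem 16.** *Fix $J$, and let $g^T$ and $g^*$ refer to market $J$.*

*(a) Every local equilibrium with patterns $J$ has outcome $g^T$. Theorems 8 and 13(a) therefore apply to it, as does Theorem 13(b) when each firm owns one plant.*

*(b) Suppose that, along the path of an affine equilibrium of market $J$, all dropped inequalities are slack and all imposed inequalities have positive multipliers. Then this path is generated by a local equilibrium with patterns $J$.*

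*(c) Suppose that, at $g^*$, all dropped inequalities are slack and all imposed line constraints have positive multipliers. Then there is a $k_0\ge1$, independent of $T$ and the partitions, such that a local equilibrium with patterns $J$ exists whenever the scenario is known at some stage $k\ge k_0$.*

*Proof.* (a) For permitted final positions, the spot outcome is $\Gamma_0(f)$. Suppose the continuation outcome is $\Gamma_{t-1}$ on permitted positions. The choice sets are open, so (8) holds at every permitted history at stage $t$. Its unique solution is $\Gamma_t(f)$, and induction proves the claim.

(b) Slacks and multipliers are affine in the final positions. They therefore remain positive on open boxes around the equilibrium final positions. For $t=2,\dots,T$ in turn, choose an open box around the stage-$t$ positions that the affine strategies of stage $t-1$ map into the boxes already chosen. The restricted game has the payoffs of market $J$, and the equilibrium strategies remain feasible after every permitted history. They are thus an equilibrium of the restricted game.

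(c) Slacks and line multipliers are affine functions of $g$. There are finitely many scenarios, so by Theorem 13(a) they are positive at $g^T$ once $k$ is large.

It remains to make the production multipliers positive. The scenario is known in the last round. Firm $i$ may then add $(R_i^0)^{-1}\nu_i$ to its position, for any $\nu_i\perp S_i$, without changing (1) or any payoff. Taking $\nu_i$ to be a large multiple of the sum of its binding outward normals makes its multipliers positive. Part (b) now applies. □

### 5.2. A Three-Node Illustration

Take a triangle with equal reactances and $\Delta=I$. Two firms with $D_i=1$ are located at nodes 1 and 2, and their production bounds are slack. In the spot market they take congestion charges as given, so $R_i^0=1/3$. Line 1–2 is congested in some scenarios, and no line is congested in the others. By symmetry, (10) becomes
$$R^{t+1}=P_{11}-\frac{P_{12}^2}{P_{11}+1+R^t}.$$

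**Table 1.** Price impacts in the three-node market.

| Pattern | $P_{11}$ | $P_{12}$ | $R^0$ | $R^1$ | $R^*$ |
|---|---|---|---|---|---|
| Uncongested | $1/3$ | $1/3$ | $1/3$ | $4/15$ | $(\sqrt{7/3}-1)/2\approx0.264$ |
| Line 1–2 congested | $5/6$ | $-1/6$ | $1/3$ | $32/39$ | $(\sqrt7-1)/2\approx0.823$ |

In both patterns, total output is proportional to $1/(5/3+R)$. Suppose that the patterns remain valid and that congestion becomes known well before delivery. We draw two insights.

- Frequent forward trading raises output by about 4% in the uncongested scenarios and lowers it by about 20% in the congested ones. Contracts lead firms to account for their effect on congestion charges, which they ignore in the spot market.
- The limit does not depend on $R^0$. Whether generators anticipate the system operator's response matters with few settlements, but it ceases to matter with many.

## 6. Contributions and Future Research

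For linear-quadratic markets with strictly convex costs and finitely many scenarios, we have established three facts.

1. The forward-market game has a unique pure equilibrium outcome, for any number of rounds and any arrival of public information.
2. The last $O(\log(1/\epsilon))$ rounds determine this outcome to accuracy $\epsilon$, uniformly over scenario trees. The resulting algorithm is linear in the number of scenarios.
3. When uncertainty is resolved before the final rounds, in the sense of Theorem 13, quantity competition with forward contracts approaches supply function competition in each scenario. No state-contingent contracts are needed.

Two questions remain open. One is the limit under random slopes when cost matrices are singular, where (4) can fail. The other is to identify when the local equilibria of §5 also withstand deviations that change the binding constraints.
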